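# Short proofs for an augmented Lagrangian method under lower-level quasinormality and constant rank conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the main theorems of Andreani, Haeser, da Rosa and Santos on a safeguarded augmented Lagrangian method whose iterates satisfy the lower-level constraints exactly. The data are continuously differentiable and the penalty parameters tend to infinity. Suppose that a limit point satisfies lower-level relaxed quasinormality and that the lower-level set has the lower cone continuity property there. Then the multiplier estimates of the penalized constraints are bounded along the corresponding subsequence, and their limit points are Lagrange multipliers. We obtain both conclusions from one passage to the limit. We also prove that the lower-level constant rank condition implies lower cone continuity, and hence that a feasible limit point satisfying it is a KKT point. This proof uses one separating direction and no multiplier estimates.

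**Key words:** Augmented Lagrangian methods, lower-level constraints, quasinormality, constant rank, bounded multipliers.

**AMS subject classifications:** 90C30, 65K05.

## 1 Introduction

The convergence theory of a safeguarded augmented Lagrangian method [1, 11] asks whether limit points satisfy the Karush/Kuhn-Tucker (KKT) conditions, and whether the multiplier estimates stay bounded. Feasible limit points are KKT points under the *constant rank of the subspace component* condition (CRSC [7]) and under the weaker *cone continuity property* (CCP [8]). When all constraints are penalized, the estimates stay bounded under *quasinormality* (QN [3, 12]) and under *relaxed quasinormality* (RQN [6]). In that setting, and for locally Lipschitz gradients, RQN is equivalent to a Polyak-Łojasiewicz inequality and to an error bound [5]. Kanzow and Krüger [13] extended the boundedness result under that inequality to objectives with a locally Lipschitz nonsmooth term.

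Implementations often keep some constraints, called *lower-level* constraints, in the subproblems. Following work on special cases such as complementarity constraints [2], Andreani, Haeser, da Rosa and Santos [4] introduced the conditions Lower-CRSC, Lower-CCP and Lower-RQN, which inspect only points of the lower-level set. Their main theorems are the following.

- Dual boundedness holds under Lower-RQN together with Lower-CCP for the lower-level set [4, Theorem 4.2].
- Feasible limit points are KKT points under Lower-CCP for the whole constraint set, and therefore under Lower-CRSC [4, Theorems 3.2 and 3.3].

We prove these theorems under their original hypotheses, without using any result of [4].

For dual boundedness, we normalize the multiplier estimates together with the coefficient of the objective function. If that coefficient vanishes in the limit, the safeguards vanish with it. The limiting multiplier is then a limit of positive multiples of the vector of constraint violations, and this one fact supplies every sign and rate requirement in Lower-RQN. If the coefficient does not vanish, the same limit is already the KKT system.

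The two ingredients are known. Bertsekas and Ozdaglar [10, Proposition 2.1] read signs and rates from a normalized limit for the pure penalty method, whose multipliers are exactly proportional to the violations. The estimate that safeguarded multipliers are proportional to the violations up to a bounded error appears in the proof of [13, Theorem 3.7], which follows [5]. Our contribution is to combine them so that the componentwise analysis and the second limit in [4] become unnecessary.

For the constant rank theorem, we work with directions instead of multipliers. The polarity between outer and inner limits of cones behind this choice is classical [15, Chapter 11], and it is used for constraint qualifications in [9]. Our direction is of the kind found in the relaxed Mangasarian-Fromovitz condition of [14]. The only outside facts needed for the main theorems are Farkas' lemma and elementary properties of singular values.

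Section 2 states the algorithm and three properties of its iterates. Section 3 treats Lower-CRSC and Lower-CCP, and Section 4 treats Lower-RQN. Section 5 compares the proofs with earlier ones and identifies the hypothesis that the boundedness proof really uses. Section 6 concludes.

**Notations.** The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Maxima and minima of vectors are componentwise, and $a_+:=\max\{0,a\}$. The Jacobian of a map $c$ is $c'$. The polar of a cone $C$ is $C^\circ:=\{d\mid\langle w,d\rangle\le0\text{ for all }w\in C\}$.

## 2 Preliminaries

Consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad x\in\Omega_L\cap\Omega_U,\tag{NLP}$$

with lower-level set $\Omega_L:=\{x\mid h(x)=0,\ g(x)\le0\}$ and upper-level set $\Omega_U:=\{x\mid H(x)=0,\ G(x)\le0\}$. The functions $f,h,g,H,G$ are continuously differentiable on $\mathbb R^n$, with values in $\mathbb R,\mathbb R^m,\mathbb R^p,\mathbb R^{\bar m},\mathbb R^{\bar p}$, respectively. Put

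$$c:=(H,G),\qquad r:=(H,G_+),\qquad Y:=\mathbb R^{\bar m}\times\mathbb R^{\bar p}_+ .$$

Thus $r(x)$ is the vector of upper-level violations. The augmented Lagrangian is

$$L_\rho(x;v,u):=f(x)+\frac\rho2\Big(\|H(x)+v/\rho\|^2+\|(G(x)+u/\rho)_+\|^2\Big).$$

**Algorithm 1** (as in [4]).

**Step 0.** Fix nonempty compact sets $S_{\bar m}\subset\mathbb R^{\bar m}$ and $S_{\bar p}\subset\mathbb R^{\bar p}$, and positive sequences $\rho_k\to+\infty$ and $\varepsilon_k\to0$. Perform Steps 1 and 2 for $k=1,2,\dots$

**Step 1.** Select safeguards $(\bar v^k,\bar u^k)\in S_{\bar m}\times S_{\bar p}$. Find $x^k\in\Omega_L$ and $(\lambda^k,\mu^k)\in\mathbb R^m\times\mathbb R^p_+$ such that $\|z^k\|\le\varepsilon_k$ and $\|\min\{-g(x^k),\mu^k\}\|\le\varepsilon_k$, where

$$z^k:=\nabla L_{\rho_k}(x^k;\bar v^k,\bar u^k)+h'(x^k)^\top\lambda^k+g'(x^k)^\top\mu^k .$$

**Step 2.** Set $v^k:=\bar v^k+\rho_kH(x^k)$, $u^k:=(\bar u^k+\rho_kG(x^k))_+$ and $y^k:=(v^k,u^k)\in Y$.

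Given a reference point $\bar x\in\Omega_L$, which we omit from the notation, the perturbed KKT cones are

$$\mathcal K^L(x):=\{h'(x)^\top\lambda+g'(x)^\top\mu\mid\lambda\in\mathbb R^m,\ \mu\in\mathbb R^p_+,\ \mu_j=0\text{ if }g_j(\bar x)<0\}$$

and, when $\bar x$ is feasible for (NLP),

$$\mathcal K(x):=\mathcal K^L(x)+\{c'(x)^\top y\mid y=(v,u)\in Y,\ u_j=0\text{ if }G_j(\bar x)<0\}.$$

A feasible $\bar x$ is a KKT point exactly when $-\nabla f(\bar x)\in\mathcal K(\bar x)$. A vector $y=(v,u)\in Y$ is a *Lagrange multiplier* at $\bar x$ when $-\nabla f(\bar x)-c'(\bar x)^\top y\in\mathcal K^L(\bar x)$ and $u_j=0$ whenever $G_j(\bar x)<0$.

**Lemma 2.1.** *Let $\{x^k\}$ be generated by Algorithm 1, and let $x^k\to\bar x$ along an infinite set $N\subseteq\mathbb N$. Then $\bar x\in\Omega_L$ and, along $N$,*

$$e^k-\nabla f(x^k)-c'(x^k)^\top y^k\in\mathcal K^L(x^k)\quad\text{for some }e^k\to0,\tag{1}$$

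$$y^k-\rho_kr(x^k)\ \text{ is bounded},\tag{2}$$

$$u_j^k=0\ \text{ for large }k,\text{ whenever }G_j(\bar x)<0.\tag{3}$$

*Proof.* The set $\Omega_L$ is closed, so $\bar x\in\Omega_L$. If $g_j(\bar x)<0$, Step 1 forces $\mu_j^k\to0$. Since $\nabla L_{\rho_k}(x^k;\bar v^k,\bar u^k)=\nabla f(x^k)+c'(x^k)^\top y^k$, relation (1) holds with $e^k:=z^k-\sum_{j:g_j(\bar x)<0}\mu_j^k\nabla g_j(x^k)$. The map $a\mapsto a_+$ is nonexpansive, so $\|y^k-\rho_kr(x^k)\|\le\|(\bar v^k,\bar u^k)\|$, which gives (2). If $G_j(\bar x)<0$, then $\bar u_j^k+\rho_kG_j(x^k)\to-\infty$, which gives (3). □

## 3 The lower-level constant rank condition

Let $\bar x$ be feasible. List the vectors $\pm\nabla H_i(x)$, $\pm\nabla h_i(x)$, and the gradients at $x$ of the inequality constraints of both levels that are active at $\bar x$, as $a_i(x)$, $i\in I$. These vectors generate the cone $\mathcal K(x)$. Put

$$I_-:=\{i\in I\mid-a_i(\bar x)\in\mathcal K(\bar x)\},$$

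and let $A(x)$ be the matrix with rows $a_i(x)^\top$, $i\in I_-$. Up to sign, its rows are the gradients of all equality constraints and of the inequality constraints indexed by the sets $J_-^U$ and $J_-^L$ of [4].

**Definition 3.1** ([4, Definition 3.1]). *Lower-CRSC holds at $\bar x\in\Omega_L\cap\Omega_U$ when $A(x)$ has the same rank for all $x\in\Omega_L$ near $\bar x$.*

**Definition 3.2** ([4, Definition 3.2]). *Lower-CCP for $\Omega_L\cap\Omega_U$ holds at $\bar x\in\Omega_L\cap\Omega_U$ when*

$$x^k\in\Omega_L,\quad x^k\to\bar x,\quad w^k\in\mathcal K(x^k),\quad w^k\to w\qquad\Longrightarrow\qquad w\in\mathcal K(\bar x).$$

*Lower-CCP for $\Omega_L$ holds at $\bar x\in\Omega_L$ when this implication holds with $\mathcal K^L$ in place of $\mathcal K$.*

**Theorem 3.1** ([4, Theorem 3.2]). *If Lower-CRSC holds at $\bar x\in\Omega_L\cap\Omega_U$, then Lower-CCP for $\Omega_L\cap\Omega_U$ holds at $\bar x$.*

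*Proof.* Take $x^k,w^k,w$ as in Definition 3.2, and suppose that $w\notin\mathcal K(\bar x)$. By Farkas' lemma, each $b\notin\mathcal K(\bar x)$ admits $d_b\in\mathcal K(\bar x)^\circ$ with $\langle b,d_b\rangle>0$. For small $\delta>0$, the vector $d:=d_w+\delta\sum_{i\notin I_-}d_{-a_i(\bar x)}\in\mathcal K(\bar x)^\circ$ therefore satisfies

$$\langle w,d\rangle>0,\qquad\langle a_i(\bar x),d\rangle<0\ \text{ for }i\notin I_-,\qquad A(\bar x)d=0.$$

The last relation holds because $\pm a_i(\bar x)\in\mathcal K(\bar x)$ for $i\in I_-$.

Let $d^k$ be the orthogonal projection of $d$ onto $\ker A(x^k)$. For large $k$, the matrix $A(x^k)$ has rank $s:=\operatorname{rank}A(\bar x)$. If $s=0$, then $d^k=d$. Otherwise, since the $s$-th largest singular value $\sigma_s$ is continuous and is positive at $A(\bar x)$,

$$\|d-d^k\|\le\frac{\|A(x^k)d\|}{\sigma_s(A(x^k))}\to0 .$$

Hence, for large $k$, we have $\langle a_i(x^k),d^k\rangle\le0$ for all $i\in I$, and so $\langle w^k,d^k\rangle\le0$. In the limit $\langle w,d\rangle\le0$, a contradiction. □

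**Theorem 3.2** ([4, Theorem 3.3]). *Let $\bar x$ be a limit point of a sequence generated by Algorithm 1.*

*(i) If Lower-CCP for $\Omega_L$ holds at $\bar x$, then $\bar x$ is a KKT point of the problem of minimizing $\|r(x)\|^2$ subject to $h(x)=0$, $g(x)\le0$.*

*(ii) If $\bar x$ is feasible and satisfies Lower-CCP for $\Omega_L\cap\Omega_U$, in particular if it is feasible and satisfies Lower-CRSC, then $\bar x$ is a KKT point of* (NLP).

*Proof.* Work along a subsequence converging to $\bar x$.

(i) By (2), $y^k/\rho_k\to r(\bar x)$. Dividing (1) by $\rho_k$ and applying Lower-CCP gives $-c'(\bar x)^\top r(\bar x)\in\mathcal K^L(\bar x)$. This is the claim, since the gradient of $\|r\|^2$ is $2c'^\top r$.

(ii) By (1) and (3), $e^k-\nabla f(x^k)\in\mathcal K(x^k)$ for large $k$. Lower-CCP gives $-\nabla f(\bar x)\in\mathcal K(\bar x)$. □

## 4 Lower-level relaxed quasinormality and dual boundedness

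Written in terms of $r$, the definition of [4] treats equality and inequality constraints alike.

**Definition 4.1** ([4, Definitions 4.1 and 4.2]). *Lower-RQN holds at $\bar x\in\Omega_L$ when there are no $y\in Y\setminus\{0\}$ and $\{x^k\}\subset\Omega_L$ with $x^k\to\bar x$ such that*

*(a) $-c'(\bar x)^\top y\in\mathcal K^L(\bar x)$;*

*(b) $y_ir_i(x^k)>0$ for all $k$, whenever $y_i\ne0$;*

*(c) $|r_l(x^k)|=o\big(\min_{i:y_i\ne0}|r_i(x^k)|\big)$, whenever $y_l=0$.*

*Lower-QN is the stronger condition obtained by deleting (c).*

As in [4, Remark 3], we do not require $\bar x\in\Omega_U$. The next theorem therefore contains both [4, Theorem 4.2] and the extension described in that remark.

**Theorem 4.1.** *Let $\{x^k\}$ be generated by Algorithm 1, and let $x^k\to\bar x$ along an infinite set $N\subseteq\mathbb N$. Assume that $\bar x$ satisfies Lower-RQN (or Lower-QN) and Lower-CCP for $\Omega_L$. Then $\{y^k\}_{k\in N}=\{(v^k,u^k)\}_{k\in N}$ is bounded, $\bar x$ is feasible, and every limit point of $\{y^k\}_{k\in N}$ is a Lagrange multiplier at $\bar x$.*

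*Proof.* Put $t_k:=1/(1+\|y^k\|)$. Any infinite subset of $N$ contains a subsequence along which $(t_k,t_ky^k)$ converges to some $(t,y)\in\mathbb R_+\times Y$ with $t+\|y\|=1$. Multiplying (1) by $t_k$ and applying Lower-CCP gives

$$-t\nabla f(\bar x)-c'(\bar x)^\top y\in\mathcal K^L(\bar x).\tag{4}$$

Suppose that $t=0$. Then $y\ne0$, relation (4) is (a), and multiplying (2) by $t_k$ gives

$$t_k\rho_k\,r(x^k)\to y.\tag{5}$$

As $t_k\rho_k>0$, this yields (b) after finitely many terms are discarded. It also yields (c), because the positive factor cancels in the quotient

$$\frac{|r_l(x^k)|}{\min_{i:y_i\ne0}|r_i(x^k)|}\ \to\ \frac{|y_l|}{\min_{i:y_i\ne0}|y_i|}.$$

This contradicts Lower-RQN.

Hence $t>0$ and $y^k\to y/t$ along the subsequence. Since the infinite subset was arbitrary, $\{y^k\}_{k\in N}$ is bounded and each of its limit points has the form $y/t$. By (2), $\rho_kr(x^k)$ is bounded on $N$, so $r(\bar x)=0$. By (3) and (4), $y/t$ is a Lagrange multiplier. □

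The statements of [4] about local minimizers (Theorem 3.1, the second part of Theorem 3.2, and Corollary 4.1 there) follow by the usual penalty argument. Recall that, at a point of $\Omega_L$ satisfying Guignard's constraint qualification, local minimality of a continuously differentiable function over $\Omega_L$ implies the KKT conditions.

**Corollary 4.1.** *Let $\bar x$ be a local minimizer of* (NLP), *and let $\Omega_L$ satisfy Guignard's constraint qualification at all of its points near $\bar x$. Assume that $\bar x$ satisfies one of the following: Lower-CRSC; Lower-CCP for $\Omega_L\cap\Omega_U$; or Lower-RQN together with Lower-CCP for $\Omega_L$. Then $\bar x$ is a KKT point.*

*Proof.* Take a closed ball $B$ centered at $\bar x$ such that $\bar x$ minimizes $f$ over the feasible points of $B$. Let $x^k$ minimize $f(x)+\frac12\|x-\bar x\|^2+\frac k2\|r(x)\|^2$ over $\Omega_L\cap B$. The minimum is at most $f(\bar x)$. Thus every limit point $\hat x$ of $\{x^k\}$ is feasible and satisfies $f(\hat x)+\frac12\|\hat x-\bar x\|^2\le f(\bar x)$, and so $x^k\to\bar x$.

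For large $k$, the point $x^k$ is interior to $B$ and satisfies Guignard's condition. Its KKT multipliers fulfill Step 1 with zero safeguards, $\rho_k=k$ and $\varepsilon_k=\|x^k-\bar x\|+1/k$. Apply Theorem 3.2(ii) or Theorem 4.1. □

## 5 Further discussion of the proofs

### 5.1 Comparison with earlier arguments

The proof of [4, Theorem 4.2] first normalizes the multipliers, applies Lower-CCP and derives the signs. To obtain (c), it introduces an auxiliary quotient for each pair consisting of a zero and a nonzero component, and shows by a further contradiction that its lower limit is zero. This is done for four combinations of equality and inequality constraints, along successively extracted subsequences. A second limit and a second use of Lower-CCP then identify the multipliers. In Theorem 4.1, relation (5) replaces the whole analysis of signs and pairs, and (4) serves for both conclusions.

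When $\Omega_L=\mathbb R^n$, one can instead pass from RQN to a Polyak-Łojasiewicz inequality, deduce boundedness from it, and then take limits [5, 13]. Our proof needs no intermediate inequality. Moreover, the boundedness theorem of [13] does not cover a general lower-level set, whose indicator function is not locally Lipschitz.

The proof of [4, Theorem 3.2] selects a basis among the gradients and rewrites $w^k$ in that basis. It then bounds the new coefficients by normalization and contradiction, passes to the limit, and repairs the coefficients that have the wrong sign. Our proof of Theorem 3.1 involves no coefficients and extracts no subsequence.

### 5.2 The hypothesis that is really used

The proof of Theorem 4.1 uses Lower-RQN only to exclude (5). In other words, it uses only the following consequence of Lower-RQN.

**(D)** No $y\ne0$ with $-c'(\bar x)^\top y\in\mathcal K^L(\bar x)$ is the limit of a sequence $s_kr(x^k)$ with $s_k>0$, $x^k\in\Omega_L$ and $x^k\to\bar x$.

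Nothing is lost in this step, as the following lower-level counterpart of [5, Theorem 3.3] shows.

**Proposition 5.1.** *Let $\bar x$ be feasible and satisfy Lower-CCP for $\Omega_L$. Then (D) holds if and only if, for every $f$ and every run of Algorithm 1, $\{y^k\}$ is bounded along every subsequence on which $x^k\to\bar x$.*

*Proof.* Sufficiency is the proof of Theorem 4.1. Conversely, let $y,s_k,x^k$ violate (D), and write $-c'(\bar x)^\top y=h'(\bar x)^\top\lambda+g'(\bar x)^\top\mu$ with $(\lambda,\mu)$ as in the definition of $\mathcal K^L$. Since $r(x^k)\to0$, we have $s_k\to+\infty$. Also,

$$\delta_k:=1/k+\|s_kc'(x^k)^\top r(x^k)+h'(x^k)^\top\lambda+g'(x^k)^\top\mu\|\to0 .$$

Take $f=0$, zero safeguards, $\rho_k:=s_k/\sqrt{\delta_k}$ and $(\lambda^k,\mu^k):=(\lambda,\mu)/\sqrt{\delta_k}$. Then $\|z^k\|\le\sqrt{\delta_k}$. Since $\mu_j>0$ only if $g_j(\bar x)=0$, we also have $\min\{-g(x^k),\mu^k\}\to0$. So Step 1 holds for suitable $\varepsilon_k\to0$, while $y^k=s_kr(x^k)/\sqrt{\delta_k}$ is unbounded. □

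**Example 1** ((D) does not imply Lower-RQN). In $\mathbb R^2$, let $h(x):=x_2^2$, $g(x):=-x_1$, $H(x):=(x_1+x_2,\ x_1-2x_2)$ and $\bar x:=0$. On $\Omega_L=\mathbb R_+\times\{0\}$, the cone $\mathcal K^L(x)$ is always $(-\infty,0]\times\{0\}$, so Lower-CCP for $\Omega_L$ holds.

On $\Omega_L$, the vector $r(x)$ is a nonnegative multiple of $(1,1)$, and $-c'(\bar x)^\top(1,1)=(-2,1)\notin\mathcal K^L(\bar x)$. Hence (D) holds. However, $y:=(2,1)$ and $x^k:=(1/k,0)$ violate Lower-RQN, since $-c'(\bar x)^\top y=(-3,0)\in\mathcal K^L(\bar x)$.

## 6 Conclusions

The main theorems of [4] follow, under their original hypotheses, from three elementary properties of the iterates, one normalized limit and one separating direction. The normalized limit also shows that, at a feasible point satisfying Lower-CCP for $\Omega_L$, condition (D) characterizes dual boundedness.

In that generality Lower-RQN is not minimal, which bears on a question raised in [4, Section 6]. The lower-level set in Example 1 violates Guignard's condition, and we make no claim about minimality for more regular lower-level sets.
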